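# Sparsity and the Number of Boxes Required by Lagrangian Underestimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the boxes needed to certify, by Lagrangian bounds, the optimal value of a quadratically constrained quadratic program to a feasibility and optimality tolerance $\epsilon$. The instance is fixed and $\epsilon\to0$. Suppose that there are $m\ge1$ constraints besides the variable bounds, and that the graph of the quadratic terms has a lenient tree decomposition of width $s$. The least such $s$ is within a factor of two of the treewidth plus one. Up to logarithmic factors, $\epsilon^{-ms}$ possibly overlapping boxes then suffice, using only a convex underestimate of the Lagrangian. We construct instances that need $\Omega(\epsilon^{-ms})$ boxes even if the Lagrangian dual is solved exactly. For fixed $m$, the exponent is bounded on a class of graphs if and only if the class has bounded treewidth. With one constraint and a graph of bounded degree, the exponent can be any fraction less than one of the trivial bound $n/2$, where $n$ is the number of variables.

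**Key words:** Lagrangian dual, Convex underestimate, Quadratically constrained quadratic program, Treewidth, Lower bound

## 1. Introduction

This paper concerns feasible problems of the form

$$\begin{aligned}(\text{QCQP})\quad z^*=\text{Min } & f^0(x)\\ \text{subject to } & f^i(x)\le b_i,\quad i=1,\ldots,m,\\ & x\in X=\{x\in\mathbb R^n:\ell\le x\le u\},\end{aligned}$$

where $f^i(x)=c_i^Tx+x^TQ^ix$, $m\ge1$, and $\ell<u$ are finite. A symmetric matrix *fits* a graph $G$ on $\{1,\ldots,n\}$ if its off-diagonal entries vanish outside the edges of $G$. An instance fits $G$ if all of $Q^0,\ldots,Q^m$ do. Diagonal entries and linear terms are unrestricted, so each constraint may involve every variable.

Van Voorhis [16] proposed a rectangular branch-and-bound algorithm, LagInt, which forms the Lagrangian on each box and then replaces it by a convex underestimate. It performed well on problems whose graph is a matching, and he suggested that sparse matrices are its natural setting. We ask which kinds of sparsity help such bounds, and how much can be gained by improving the multipliers, the underestimates or the choice of boxes.

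Convergence of Lagrangian bounds under subdivision is established in [10, 16]. Work on the cluster problem [9, 11] estimates the number of boxes near a minimizer from the convergence order of the bounds. For all instances, a uniform grid gives $O(\epsilon^{-n/2})$ boxes. If the constraints are convex and the objective has $r$ negative eigenvalues, subdivision along eigenvectors gives the exponent $r/2$ [14, 17]. However, $r$ can equal $n$ even for a diagonal matrix.

Sparsity has mainly been exploited by other means. The Shapley–Folkman theorem bounds the duality gap of a separable problem in terms of $m$ [4]. Bienstock and Muñoz [5] construct lifted linear programs whose size has exponent $w+1$ in $1/\epsilon$, where $w$ is the treewidth of the graph joining variables that share a constraint. Del Pia and Khajavirad [8] show that box-constrained quadratic programming is polynomially solvable on forests and strongly NP-hard at treewidth two. These results do not determine how many boxes Lagrangian bounds require, and we know of no earlier result that does so in terms of $G$.

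Let $\alpha_m(G)$ be the worst-case exponent of $1/\epsilon$ in the least number of boxes that cover $X$ and can all be fathomed by Lagrangian bounds. Precise definitions are given in Section 2. We prove the following.

1. Among graphs of lenient width at most $s$, the largest value of $\alpha_m(G)$ is exactly $ms$. Among graphs of treewidth at most $w\ge1$, it lies between $mw$ and $m(w+1)$.
2. For the matching pattern tested in [16], $\alpha_m(G)=m$ whenever $n\ge3m$.
3. For fixed $m$, the exponent is bounded on a class of graphs exactly when the treewidth is bounded.
4. For every $\theta<1$, there are arbitrarily large graphs, of maximum degree bounded in terms of $\theta$, with $\alpha_1(G)\ge\theta n/2$.

The lower bounds apply to every rectangular branch-and-bound tree, even with exact dual bounds. The upper bound uses only the eigenvalue underestimate described in [16], scaled to the box. It allows overlapping boxes and optimal multipliers, so it is not a bound on the running time of LagInt. Implied constants may depend on the instance, and hence on $n$.

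Section 2 defines the bounds and the quantities to be estimated. Section 3 proves the upper bound, Section 4 constructs the lower bounds, and Section 5 lists open questions.

## 2. Convex underestimates and certificates

All $m$ constraints are dualized. The Lagrangian and the dual bound on a box $B\subseteq X$ are

$$\phi(x,v)=f^0(x)+\sum_{i=1}^m v_i[f^i(x)-b_i],\qquad \Theta(B)=\sup_{v\ge0}\min_{x\in B}\phi(x,v).$$

By the minimax theorem, $\Theta(B)$ is the value of the linearized problem over the convex hull of $\{(x,xx^T):x\in B\}$. It therefore dominates the relaxations built from products of variable bounds and the semidefinite constraint; see [3].

Let $q$ be a quadratic function with matrix $Q$, and let $B=\prod_j[\ell_j^B,u_j^B]$ have side lengths $h_j>0$. Put $W=\operatorname{diag}(h)$ and $\gamma=\max\{0,-\lambda_{\min}(WQW)\}$, and define

$$\hat q_B(x)=q(x)-\gamma\sum_{j=1}^n\frac{(x_j-\ell^B_j)(u^B_j-x_j)}{h_j^2}.$$

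This convex function is the first underestimate in [16, Section 2], applied after mapping $B$ onto the unit cube. It belongs to the $\alpha$BB family [1]. The construction is continuous in $q$. It commutes with rescaling the variables, adding a constant, and multiplying by a positive number. If $P\succeq0$ is diagonal and $Q+P\succeq0$, then $\gamma\le\max_jP_{jj}h_j^2$, and so

$$q-\frac n4\max_jP_{jj}h_j^2\le\hat q_B\le q\quad\text{on }B.\tag{1}$$

Let $\hat\Theta(B)\le\Theta(B)$ be the bound obtained when $\phi(\cdot,v)$ is replaced by its underestimate.

For $0<\epsilon<1/2$, let

$$z_\epsilon=\min\{f^0(x):x\in X,\ f^i(x)\le b_i+\epsilon,\ i=1,\ldots,m\}.$$

An *$\epsilon$-certificate* is a family of boxes that covers $X$, each with $\Theta(B)\ge z_\epsilon-\epsilon$. If branch-and-bound stops with an $\epsilon$-feasible incumbent and a gap of at most $\epsilon$, its leaves form such a family. Let $N(\epsilon)$ be the least size of a certificate, and define $\hat N(\epsilon)\ge N(\epsilon)$ in the same way using $\hat\Theta$. Set

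$$\alpha_m(G)=\sup\ \limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)},$$

where the supremum is over instances with $m$ constraints that fit $G$. The exponent cannot decrease when $m$ grows or when vertices or edges are added. All our lower bounds hold for $N$, and all our upper bounds hold for $\hat N$.

It is convenient to treat the objective and the constraints alike. Put $q_0=f^0-z_\epsilon$ and $q_i=f^i-b_i-\epsilon$ for $i\ge1$. The definition of $z_\epsilon$ gives

$$\max_{0\le i\le m}q_i(x)\ge0\quad\text{for all }x\in X.\tag{2}$$

Let $\Delta=\{v\in\mathbb R^{m+1}_+:\sum_iv_i=1\}$, and write $q_v=\sum_iv_iq_i$ for $v\in\Delta$. Denote the matrix of $q_v$ by $Q_v$.

**LEMMA 2.1.** *If, for some $v\in\Delta$, the underestimate of $q_v$ is at least $-\epsilon/2$ on $B$, then $\hat\Theta(B)\ge z_\epsilon-\epsilon$.*

*Proof.* The function

$$q_v+\epsilon=v_0(f^0-z_\epsilon+\epsilon)+\sum_{i\ge1}v_i(f^i-b_i)$$

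has a strictly positive underestimate on $B$. This remains true after a small change of $v$ that makes $v_0>0$. Divide by $v_0$. □

On a cube of side $c\sqrt\epsilon$, each $q_i$ is within $O(c^2\epsilon)$ of an affine function. For small $c$, the minimax theorem, (1) and (2) then supply the vector required by Lemma 2.1. This proves the trivial bound $\alpha_m(G)\le n/2$.

Forming the Lagrangian before convexifying is essential for an exponent independent of $n$. Consider

$$(\text{EX1})\qquad\text{Min }x^Tx\quad\text{subject to }-x^Tx\le-1,\quad x\in[-1,1]^n,$$

whose graph has no edges. Suppose that the two functions are replaced separately by arbitrary convex underestimates on $B$. If $B$ contains unit vectors $x$ and $x'$, their midpoint is feasible for the relaxation and has value at most $1-\|x-x'\|^2/4$. Since $z_\epsilon=1-\epsilon$, covering the sphere takes $\Omega(\epsilon^{-(n-1)/2})$ boxes. In contrast, $\phi(\cdot,1)$ is constant, so $\hat N(\epsilon)=1$.

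Our measure of sparsity is due to Lardas et al. [12]. A *lenient tree decomposition* of $G$ is a tree $T$ whose nodes $t$ carry vertex sets $S_t$ such that:

- for each vertex $j$, the nodes with $j\in S_t$ form a nonempty subtree;
- for each edge $jk$, there are equal or adjacent nodes $t,t'$ with $j\in S_t$ and $k\in S_{t'}$.

The *lenient width* $s(G)$ is the least possible value of $\max_t|S_t|$. By [12], it equals the strict bramble number and satisfies

$$\tfrac12(\operatorname{tw}(G)+1)\le s(G)\le\operatorname{tw}(G)+1.\tag{3}$$

Forests have lenient width one. Band matrices of half-bandwidth $s$, and block diagonal matrices with blocks of order $2s$, fit graphs of lenient width at most $s$.

## 3. An upper bound for sparse problems

We will show that, away from the boundary of $X$, every point lies in a box of volume $\Omega(\epsilon^{ms})$ that can be fathomed. The multiplier for this box comes from Brouwer's theorem. We therefore need a diagonal shift that convexifies the Lagrangian, has a small determinant, and depends continuously on the multiplier.

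We begin with a continuous version of the familiar rounding of fractional covers on a tree. Trees are regarded as topological spaces, with each edge an interval of length one.

**LEMMA 3.1.** *Let $T$ be a finite tree with at least one edge. For $v\in\Delta$, let $\mu_v$ be a nonnegative measure of mass $m$, supported on a fixed finite subset of $T$, with weights continuous in $v$. There are measures $\kappa_v$, each a sum of $m$ unit point masses, such that:*

*(i) $\kappa_v(F)\ge1$ whenever $F$ is closed and connected and $\mu_v(F)\ge1$;*

*(ii) $\int\psi\,d\kappa_v$ is continuous in $v$ whenever $\psi$ is continuous on $T$ and continuously differentiable on each closed edge.*

*Proof.* Make the support points nodes and choose a root. Let $\omega_v$ be $\mu_v$ plus a uniform measure of mass $1/2$. Let $T_p$ consist of the point $p$ and all points below it, and put $I_v(p)=\omega_v(T_p)$. Along an edge with its upper end removed, $I_v$ is continuous and strictly increases toward the root.

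Place a unit mass at every interior point of an edge at which $I_v$ is an integer. At each node $t$, place the mass

$$\lfloor I_v(t)\rfloor-\sum\lim_{p\to t}\lfloor I_v(p)\rfloor,$$

with one limit for each edge descending from $t$. This is a nonnegative integer, because the corresponding limits of $I_v$ sum to at most $I_v(t)$. Call the resulting measure $\kappa_v$. Induction from the leaves gives $\kappa_v(T_p)=\lfloor I_v(p)\rfloor$ for every $p$. In particular, its mass is $m$.

For (i), let $p$ be the highest point of $F$. The set $T_p\setminus F$ has finitely many components $U$. Each is an increasing union of sets $T_{p'}$, so $\kappa_v(U)\le\omega_v(U)$. Hence the integer $\kappa_v(F)$ satisfies

$$\kappa_v(F)>\omega_v(T_p)-1-\sum_U\omega_v(U)=\omega_v(F)-1\ge0.$$

For (ii), differentiate $\psi$ in the direction away from the root. Fubini's theorem gives

$$\int\psi\,d\kappa_v=m\,\psi(\text{root})+\int_T\psi'(p)\lfloor I_v(p)\rfloor\,dp.$$

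The value $I_v(p)$ is continuous in $v$, and for each $v$ it is an integer at only finitely many $p$. Bounded convergence completes the proof. □

We now construct the shift. Matrix norms are spectral norms.

**LEMMA 3.2.** *Let $s(G)\le s$ and $0<\delta<1$. Let $A_v$ be continuous in $v\in\Delta$, fit $G$, satisfy $\|A_v\|\le1$, and have at most $m$ negative eigenvalues. There are diagonal matrices $D(v)$, continuous in $v$, such that*

$$A_v+D(v)\succeq0,\qquad D_{jj}(v)\ge\delta,\qquad\prod_{j=1}^n\frac{D_{jj}(v)}\delta\le C\delta^{-2ms},$$

*where $C$ depends only on $m$ and $n$.*

*Proof.* Take a lenient tree decomposition of width at most $s$. Adding a leaf with an empty set if necessary, assume that $T$ has an edge. Let $\chi_j:T\to[0,1]$ equal one at nodes with $j\in S_t$, equal zero at the other nodes, and be linear on edges. Then $\sum_j\chi_j\le s$. For $y\in\mathbb R^n$, define

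$$d_j(p)=\delta^{1-2\chi_j(p)},\qquad F_j(y)=\{p\in T:d_j(p)y_j^2\ge1\},\qquad F(y)=\bigcup_jF_j(y).$$

Each $F_j(y)$ is a superlevel set of $\chi_j$, so it is empty or closed and connected. Let $Y=[-\delta^{-1/2},\delta^{-1/2}]^n$. If $y\notin Y$, then $F(y)=T$.

*Step 1: disjoint sets give small products.* If $y,y'\in Y$, and $j=k$ or $jk$ is an edge of $G$, then

$$F_j(y)\cap F_k(y')=\emptyset\quad\Longrightarrow\quad|y_jy'_k|<1.\tag{4}$$

Indeed, suppose that $|y_jy_k'|\ge1$. Then $y_j^2=\delta^{2\theta-1}$ for some $\theta\in[0,1]$, and

$$F_j(y)=\{\chi_j\ge\theta\},\qquad F_k(y')\supseteq\{\chi_k\ge1-\theta\}.$$

If $j$ and $k$ share a node, that node lies in both sets. Otherwise $j\in S_t$ and $k\in S_{t'}$ for adjacent nodes $t,t'$. The point of their edge at distance $1-\theta$ from $t$ then lies in both sets.

*Step 2: $m$ points suffice for one matrix.* Call $y\in Y$ *$R$-negative at $v$* if $F(y)$ is nonempty and connected and $y^TA_vy\le-R$. Fix $R=mn^2+1$.

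Suppose that $m+1$ such vectors had pairwise disjoint sets $F(y)$. By (4), any two of them would satisfy $|y^TA_vy'|\le n^2$. Their Gram matrix with respect to $A_v$ would be negative definite by diagonal dominance. This is impossible, since $A_v$ has at most $m$ negative eigenvalues.

A family of closed subtrees with no $m+1$ disjoint members can be met by $m$ points. For a finite family, root the tree and choose the member whose highest point is farthest from the root. Every member meeting it contains that point, and induction applies to the remaining members. Compactness of $T^m$ extends the conclusion to infinite families. Thus, for each $v$, some $m$ points meet $F(y)$ for all $y$ that are $R$-negative at $v$.

*Step 3: the points can be chosen continuously.* Since $Y$ is bounded, each $v^0$ has a neighborhood in which every $(R+1)$-negative vector is also $R$-negative at $v^0$. Take a finite subcover, and use a partition of unity to average the corresponding sums of $m$ point masses. This gives measures $\mu_v$ as in Lemma 3.1, with $\mu_v(F(y))\ge1$ whenever $y$ is $(R+1)$-negative at $v$.

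Let $p_1,\ldots,p_m$ be the points of $\kappa_v$, listed with multiplicity. They meet all these sets $F(y)$. Put $\Gamma=n(R+1)+n^2$ and

$$D_{jj}(v)=\Gamma\sum_{r=1}^md_j(p_r).$$

This is continuous by Lemma 3.1(ii), and it is at least $\delta$. Moreover,

$$\prod_j\frac{D_{jj}(v)}\delta\le(\Gamma m)^n\prod_j\prod_r\delta^{-2\chi_j(p_r)}\le(\Gamma m)^n\delta^{-2ms}.$$

*Step 4: the shift convexifies.* By homogeneity, it suffices to show that $y^TA_vy=-\Gamma$ implies $y^TD(v)y\ge\Gamma$. This follows if some $p_r$ lies in $F(y)$, which is immediate for $y\notin Y$.

Let $y\in Y$. For each component $E$ of $F(y)$, form $y^E$ by keeping the coordinates with $\emptyset\ne F_j(y)\subseteq E$ and setting the others to zero. There are at most $n$ components. By (4), each term of $y^TA_vy$ that occurs in none of the expressions $(y^E)^TA_vy^E$ has modulus less than one. Therefore

$$\sum_E(y^E)^TA_vy^E\le-\Gamma+n^2=-n(R+1).$$

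Some $y^E$ is thus $(R+1)$-negative, and $F(y^E)=E$ contains one of the points $p_r$. □

The matrices $Q_v$ may have more than $m$ negative eigenvalues. Order their eigenvalues increasingly and put

$$\rho(v)=\max\{0,-\lambda_{m+1}(Q_v)\},$$

with $\rho=0$ if $m\ge n$. Because $\Delta$ has dimension $m$, having $m+1$ negative eigenvalues leaves room for a continuous choice of descent direction. Comparing the index with the dimension of the multiplier set is a standard idea in the topology of quadratic maps [2].

**LEMMA 3.3.** *For every continuous $g:\Delta\to\mathbb R^n$ and every $\delta>0$, there is a continuous $e:\Delta\to\mathbb R^n$ with $\|e(v)\|\le1/2$ and*

$$g(v)^Te(v)+e(v)^TQ_ve(v)\le\frac\delta4-\frac{\rho(v)}8.$$

*Proof.* Choose a polynomial map $\tilde g$ with $\|g-\tilde g\|\le\delta/8$ on $\Delta$. Let $\Pi(v)\succeq0$ be the negative part of the matrix $Q_v+\frac12\rho(v)I$. It is continuous and semialgebraic in $v$, and its rank is at least $m+1$ wherever $\rho(v)>0$. Hence the semialgebraic set

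$$\{(v,a)\in\Delta\times\mathbb R^n:\rho(v)>0,\ \Pi(v)(\tilde g(v)+a)=0\}$$

has dimension at most $m+(n-m-1)<n$. Its projection to $\mathbb R^n$ has empty interior [6]. Fix $a$ outside this projection with $\|a\|\le\delta/8$. Put $e(v)=0$ where $\rho(v)=0$, and elsewhere put

$$e(v)=-\frac12\min\Big\{1,\frac{\rho(v)}\delta\Big\}\frac{\Pi(v)(\tilde g(v)+a)}{\|\Pi(v)(\tilde g(v)+a)\|}.$$

This map is continuous. Since $(\tilde g+a)^Te\le0$, we have $g^Te\le\delta/8$. Since $e$ lies in the range of $\Pi$, we have $e^TQ_ve\le-\frac12\rho\|e\|^2$. The last expression equals $-\rho/8$ if $\rho\ge\delta$. If $\rho<\delta$, it is at most $0\le(\delta-\rho)/8$. □

These two constructions yield a large box about a given point.

**LEMMA 3.4.** *Let $s(G)\le s$ and $0<\delta<1$. Let $q_0,\ldots,q_m$ be any quadratic functions whose matrices fit $G$ and have norm at most $1/2$. Suppose that $\max_iq_i\ge0$ on the unit ball about $\bar x$. Then there are $v\in\Delta$ and $h\in(0,1]^n$ with*

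$$\prod_jh_j\ge c\,\delta^{ms},\qquad c=c(m,n)>0,$$

*such that the underestimate of $q_v$ is at least $-\delta$ on every box containing $\bar x$ whose side lengths are at most $h_1,\ldots,h_n$.*

*Proof.* Assume that $\bar x=0$. Apply Lemma 3.2 to $A_v=Q_v+\rho(v)I$, and put $P(v)=\rho(v)I+2D(v)$. Then $Q_v+P(v)\succ0$. Consequently

$$\zeta(v)=\min_{\|x\|\le1/2}\{q_v(x)+x^TP(v)x\}$$

is attained at a unique point $y(v)$, which is continuous in $v$. Apply Lemma 3.3 with $g(v)=\nabla q_v(y(v))$. The point $x(v)=y(v)+e(v)$ lies in the unit ball, and

$$q_v(x(v))\le\zeta(v)+\frac\delta4-\frac{\rho(v)}8.\tag{5}$$

Map $v$ to the Euclidean projection onto $\Delta$ of $v+(q_0(x(v)),\ldots,q_m(x(v)))$. By Brouwer's theorem, this map has a fixed point $v$. The optimality condition for the projection gives

$$q_v(x(v))=\max_iq_i(x(v))\ge0.$$

For this $v$, inequality (5) shows that

$$q_v(x)\ge\frac\rho8-\frac\delta4-x^TPx\qquad\text{whenever }\|x\|\le\tfrac12.\tag{6}$$

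Set $h_j^2=\delta/(10nD_{jj})$. Lemma 3.2 gives the bound on $\prod_jh_j$. Since $h_j^2\le1/(10n)$, every box in the statement lies in the ball of radius $1/2$. Also $P_{jj}h_j^2\le(\rho+2\delta)/(10n)$. By (1) and (6), the underestimate on such a box is at least

$$\frac\rho8-\frac\delta4-\frac{5n}4\cdot\frac{\rho+2\delta}{10n}=-\frac\delta2.\qquad\square$$

**PROPOSITION 3.1.** *Every instance with $m\ge1$ constraints that fits a graph of lenient width at most $s$ satisfies*

$$\hat N(\epsilon)=O\big(\epsilon^{-ms}\log^{2n}(1/\epsilon)\big).$$

*Hence $\alpha_m(G)\le m\,s(G)\le m(\operatorname{tw}(G)+1)$.*

*Proof.* Rescale so that $X=[0,1]^n$. Choose $\Lambda\ge1$ such that each $\|Q^i\|\le\Lambda/2$ and each $f^i$ is $\Lambda$-Lipschitz in the maximum norm on $[-1,2]^n$. Put $\delta=\epsilon/(4\Lambda)$ and $k=\lceil\log_2(1/\delta)\rceil$. By (2), the functions

$$\tilde q_i=(q_i+\epsilon/4)/\Lambda$$

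satisfy $\max_i\tilde q_i\ge0$ on $[-\delta,1+\delta]^n$.

Divide $[0,1]$ at the points $2^{-t}$ and $1-2^{-t}$, $t=1,\ldots,k$. Each resulting interval, tripled about its center, lies in $[-\delta,1+\delta]$. Products of these intervals divide $X$ into $(2k)^n$ cells.

Map one cell onto $[0,1]^n$. The matrices of the $\tilde q_i$ still fit $G$ and have norm at most $1/2$. Also $\max_i\tilde q_i\ge0$ on $[-1,2]^n$, so Lemma 3.4 applies at every point of the cell. Round each $h_j$ down to a power of two. Every point then lies in a product of dyadic intervals, of volume at least $V=2^{-n}c\delta^{ms}$, on which some $\tilde q_v$ has underestimate at least $-\delta$. The underestimate of $q_v$ there is at least $-\epsilon/2$, so Lemma 2.1 applies.

Dyadic boxes of volume at least $V$ have $O(\log^n(1/V))$ possible shapes, with at most $1/V$ boxes of each shape. Multiplying by the number of cells proves the bound. The last inequality follows from (3). □

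The list of candidate boxes in this proof is explicit, and no fixed point need be computed to form it. Evaluate $\hat\Theta$ on every listed box, and let $\tau$ be the largest number for which the boxes with $\hat\Theta\ge\tau$ cover $X$. Then $z_\epsilon-\epsilon\le\tau\le z^*$. The proposition counts these bounding subproblems, but not the work of testing coverage.

## 4. Lower bounds

All our examples come from one family. Let $H$ be a symmetric matrix of order $k$ that is positive semidefinite on a hyperplane $a^Tx=0$. Then

$$M=\{x\in\mathbb R^k:a^Tx=0,\ x^THx=0\}$$

is a linear subspace. Splitting $x$ into components parallel and orthogonal to $a$ shows that, for some $\beta>0$,

$$x^THx\ge-\beta|a^Tx|\qquad\text{on }[-1,1]^k.$$

With $m$ copies $x^1,\ldots,x^m$ of the variables, consider

$$\begin{aligned}(\text{EX2})\quad\text{Min }&\sum_{i=1}^m\big[(x^i)^THx^i+2\beta a^Tx^i\big]\\ \text{subject to }&(x^i)^THx^i-2\beta a^Tx^i\le0,\quad i=1,\ldots,m,\\ &x^i\in[-1,1]^k,\quad i=1,\ldots,m.\end{aligned}$$

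If $a^Tx^i\ge0$, the $i$th objective term is at least $\beta a^Tx^i$. If $a^Tx^i<0$, the constraint function is at least $\beta|a^Tx^i|$ and the objective term is at least $-3\beta|a^Tx^i|$. It follows that $z^*=0$, that the optimal set is $M^m\cap X$, and that $z_\epsilon\ge-3m\epsilon$.

Call a box $B\subseteq[-1,1]^k$ *$\eta$-flat* if $y^THy\ge-\eta$ whenever $x\in B\cap M$ and $x\pm y\in B$. Volumes below are measured in $M$ or $M^m$.

**LEMMA 4.1.** *If all $\eta$-flat boxes meet $M$ in volume $O(\eta^r)$, uniformly as $\eta\to0$, then EX2 has $N(\epsilon)=\Omega(\epsilon^{-mr})$.*

*Proof.* Let $B=B_1\times\cdots\times B_m$ belong to a certificate and meet $M^m$. Put $\eta=(3m+1)\epsilon$, so that $\Theta(B)\ge-\eta$.

Take $x^i\in B_i\cap M$ and $y$ with $x^i\pm y\in B_i$. Fix each other copy at a point of $M$ in its box. The average of the Lagrangian at the two resulting points of $B$ is $(1+v_i)y^THy$. If $y^THy<0$, this gives $\Theta(B)\le y^THy$.

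Thus every $B_i$ is $\eta$-flat, and $B\cap M^m$ has volume $O(\eta^{mr})$. The certificate covers $M^m\cap X$, whose volume is positive. □

This proof needs only that the boxes cover almost all of the optimal set. The lower bounds below therefore survive the deletion of any points that are not global minimizers. They also survive the interval Newton test of [16], since a box removed by that test contains at most one global minimizer.

Call a set $S$ of coordinates *convexifying* if $H$ is positive semidefinite on the vectors that vanish on $S$.

**LEMMA 4.2.** *If the projection of $M$ onto $\mathbb R^S$ has dimension at least $r$ for every convexifying set $S$, then EX2 has $N(\epsilon)=\Omega(\epsilon^{-mr/2})$.*

*Proof.* For each set $S$ that is not convexifying, choose a unit vector $y_S$ vanishing on $S$ with $y_S^THy_S<0$. Choose $C>0$ such that $C^2y_S^THy_S<-1$ for all these sets.

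Let $B$ be $\eta$-flat and $x\in B\cap M$. Let $S$ consist of the coordinates $j$ for which $x_j$ is within $C\sqrt\eta$ of an end of the $j$th side of $B$. If $S$ were not convexifying, the points $x\pm C\sqrt\eta\,y_S$ would lie in $B$ and contradict flatness. Thus $S$ contains $r$ coordinates that are linearly independent on $M$.

It follows that $B\cap M$ is covered by a bounded number of sets, in each of which $r$ independent coordinates are confined to intervals of length $C\sqrt\eta$. Its volume is $O(\eta^{r/2})$, and Lemma 4.1 applies. □

The first application shows that the exponent in Proposition 3.1 cannot be lowered.

**PROPOSITION 4.1.** *Let $m,s,w\ge1$.*

*(i) Some instance with $m$ constraints and lenient width at most $s$ has $N(\epsilon)=\Omega(\epsilon^{-ms})$.*

*(ii) Some bilinear instance with $m$ constraints and treewidth $w$ has $N(\epsilon)=\Omega(\epsilon^{-mw})$.*

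*Proof.* (i) Take $x=(\xi,t)\in\mathbb R^{2s}\times\mathbb R$ and

$$x^THx=t^2-\Big(\sum_j\xi_j\Big)^2,\qquad a^Tx=t-\sum_j\xi_j.$$

Then $M$ is the whole hyperplane $a^Tx=0$. Every $\xi_j$ has a negative diagonal entry, so it belongs to every convexifying set. These $2s$ coordinates are independent on $M$, and Lemma 4.2 applies with $r=2s$.

The graph of EX2 consists of $m$ cliques of order $2s$ and $m$ isolated vertices. Placing the two halves of each clique at adjacent nodes gives a lenient decomposition of width $s$.

(ii) Take $x=(\xi,\xi')\in\mathbb R^w\times\mathbb R^{w+2}$ and

$$x^THx=\Big(\sum_j\xi_j\Big)\Big(\sum_l\xi'_l\Big),\qquad a^Tx=\sum_l\xi'_l.$$

Again $M$ is the whole hyperplane. The graph of EX2 consists of copies of $K_{w,w+2}$, which has treewidth $w$.

Let $B$ be $\eta$-flat and $x\in B\cap M$. Let $r_j$ and $r'_l$ be the distances from $\xi_j$ and $\xi'_l$ to the nearer ends of their sides. Moving these two coordinates in opposite directions shows that $r_jr'_l\le\eta$.

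The points with $\max_jr_j\le\eta$ have volume $O(\eta^w)$. If $2^t\eta<\max_jr_j\le2^{t+1}\eta$ for an integer $t\ge0$, then every $r'_l\le2^{-t}$. The $w$ coordinates of $\xi$ and any $w+1$ coordinates of $\xi'$ parametrize $M$, so these points have volume

$$O\big((2^t\eta)^w\,2^{-t(w+1)}\big)=O(2^{-t}\eta^w).$$

Sum over $t$ and apply Lemma 4.1. □

For $s=1$, the graph in (i) is a subgraph of any perfect matching on $n\ge3m$ vertices. A perfect matching is the pattern $x_jx_{j+n/2}$ of the test problems in [16]. With coefficients unrestricted, the exponent for that pattern is therefore exactly $m$.

We next show that large treewidth always forces a large exponent. Colin de Verdière's parameter $\nu(G)$ is the largest nullity of a real positive semidefinite matrix $A$ with the following two properties:

- its nonzero off-diagonal entries are exactly at the edges of $G$;
- the only symmetric $Z$ with $AZ=0$ that vanishes on the diagonal and on the edges is $Z=0$ (the strong Arnold property).

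He proved that $\nu$ is minor-monotone, and that it equals $k$ on the triangular grid with $k$ vertices on each side [7]. That graph is a minor of a square grid of side $O(k)$. We also use the grid theorems in [15]. Every graph of sufficiently large treewidth contains a given square grid as a minor. For planar graphs, treewidth proportional to the side of the grid is enough.

**PROPOSITION 4.2.** *Every connected graph satisfies $\alpha_1(G)\ge(\nu(G)-1)/2$. Consequently, for each fixed $m\ge1$, the exponent $\alpha_m$ is bounded on a class of graphs if and only if the class has bounded treewidth. For planar graphs, $\alpha_1(G)=\Theta(\operatorname{tw}(G))$ as the treewidth grows.*

*Proof.* Let $A$ attain $\nu=\nu(G)$, and put $K=\ker A$ and $L=K^\perp$. On the space of matrices that fit $G$, the Schur complement

$$\Phi(H)=H_{KK}-H_{KL}H_{LL}^{-1}H_{LK}$$

is smooth near $A$. It vanishes at $A$, where its derivative is $E\mapsto E_{KK}$.

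This derivative maps onto the symmetric forms on $K$. Otherwise some nonzero symmetric $Z$ with range in $K$ would be orthogonal to every matrix fitting $G$, contrary to the strong Arnold property.

For each set $S$ on which a nonzero vector of $K$ vanishes, choose such a vector $y_S$. Choose $\sigma\in K$ with $\sigma^Ty_S\ne0$ for all these finitely many vectors. By the implicit function theorem, for small $t>0$ there is a matrix $H_t=A+O(t)$ that fits $G$ and satisfies

$$\Phi(H_t)=-t\sigma\sigma^T.$$

Since $(H_t)_{LL}\succ0$, the matrix $H_t$ has exactly one negative eigenvalue. Its kernel $M_t$ has dimension $\nu-1$ and tends to $K\cap\sigma^\perp$ as $t\to0$. Furthermore, $(H_t)_{KL}=O(t)$, so

$$y_S^TH_ty_S=-t(\sigma^Ty_S)^2+O(t^2)<0.$$

For small $t$, every convexifying set $S$ therefore makes the projection $K\to\mathbb R^S$ injective. There are finitely many sets $S$, so for small $t$ these projections are also injective on $M_t$. Take $H=H_t$, and let $a$ be an eigenvector of its negative eigenvalue. Then $M=M_t$, and Lemma 4.2 applies with $r=\nu-1$.

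For the remaining statements, apply the grid theorems to a component of largest treewidth and use $\alpha_m\ge\alpha_1$. Proposition 3.1 gives the upper bounds. □

Finally, having few nonzero entries in each row can leave the exponent almost as large as it can be for dense matrices.

**PROPOSITION 4.3.** *For every $\theta<1$ there is a constant $d_\theta$ such that, for infinitely many $n$, some instance with $n$ variables and one constraint fits a graph of maximum degree at most $d_\theta$ and has*

$$N(\epsilon)=\Omega(\epsilon^{-\theta n/2}).$$

*Proof.* For arbitrarily large $d$, there are infinitely many $d$-regular graphs whose adjacency matrix $W$ has norm at most $2\sqrt{d-1}$ on the orthogonal complement of the all-ones vector [13]. Take such a graph with $n_0$ vertices. Assign a block of $t$ variables to each vertex, so that $n=tn_0$. Let $J:\mathbb R^n\to\mathbb R^{n_0}$ sum each block, and put

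$$H=J^T(2\sqrt d\,I-W)J,\qquad a=(1,\ldots,1)^T.$$

The middle factor is positive definite on vectors with zero sum. Thus $H$ is positive semidefinite on $a^Tx=0$, and $M=\ker J$. The graph of $H$ has maximum degree less than $t(d+1)$.

Let $S$ be convexifying, and let $U$ be the set of vertices whose blocks are not contained in $S$. The indicator vector $1_U$ equals $Jy$ for some $y$ that vanishes on $S$. The inequality $y^THy\ge0$ and the spectral bound give

$$2\sqrt d\,|U|\ge1_U^TW1_U\ge\frac{d|U|^2}{n_0}-2\sqrt d\,|U|.$$

Hence $|U|\le4n_0/\sqrt d$. Each block contained in $S$ contributes $t-1$ dimensions to the projection of $M$. That projection therefore has dimension at least

$$\Big(1-\frac1t\Big)\Big(1-\frac4{\sqrt d}\Big)n.$$

Choose $t$ and $d$ so that this is at least $\theta n$, and apply Lemma 4.2 with $m=1$. □

## 5. Conclusions and future work

For a fixed number of constraints, Lagrangian certificates have an accuracy exponent independent of the dimension precisely on patterns of bounded treewidth. Over graphs of lenient width $s$, the worst-case exponent is $ms$. The eigenvalue underestimate already attains it, and exact minimization of the Lagrangian cannot lower it, with or without the interval Newton test.

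Three questions remain open.

1. The certificates of Proposition 3.1 may overlap. We have not shown that a tree of disjoint boxes attains the exponent $ms$, or any exponent depending only on $m$ and $s$.
2. For treewidth $w\ge2$, the worst-case exponent is determined only to within the interval $[mw,m(w+1)]$.
3. Proposition 4.2 shows that $\alpha_1$ grows linearly with treewidth on planar graphs. We do not know whether this holds for all graphs.
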